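\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathbf C}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.}\ }
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poiss}{Poiss}
\DeclareMathOperator{\epi}{epi}

\begin{document}
\title{Minimax estimation of the intrinsic volumes\\ of a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From $n$ points drawn uniformly from an unknown convex body in $\R^d$, the $j$-th intrinsic volume can be estimated with an error of order $n^{-\rho}$, where
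\[
\rho=\frac1{2d-j+1}\Big(2+\frac{j-1}{(d+2)(d-j)+2}\Big),
\]
and no estimator does better in the worst case. This holds for all $d\ge2$ and $1\le j\le d$, without logarithmic factors and without regularity of the boundary. The case $j=d$ is the known rate for the volume. The upper bound rests on smoothing the boundary in complex coordinates, the lower bound on Cayley's identity for determinants. We also show that for $j<d$ there is no unbiased estimator of finite variance, and that the convex hull is rate-optimal only for the mean width.
\end{abstract}

\section{Introduction}

Volume, surface area and mean width are the basic summaries of shape in stereology and image analysis. Up to normalisation they are three of the intrinsic volumes $V_0,\dots,V_d$, which by Hadwiger's theorem span all continuous motion invariant valuations. When a convex body $C\subset\R^d$ is seen only through a uniform sample, the estimation of its volume $V_d(C)=|C|$ is well understood. Gayraud (1997) found the minimax rate $n^{-(d+3)/(2d+2)}$. Baldin and Rei\ss{} (2016) attained it over all convex bodies by adding a multiple of the number of vertices to the volume of the convex hull $\widehat C$. In a Poisson model with known intensity their estimator is unbiased with minimal variance. Last and Molchanov (2022) extend this construction to other linear functionals and other hulls.

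The remaining intrinsic volumes are nonlinear in the indicator function of $C$. If a ball rolls freely inside $C$, the bias of $V_j(\widehat C)$ is of order $n^{-2/(d+1)}$ (B\"or\"oczky, Hoffmann and Hug, 2008). The length of a smooth planar boundary is estimated by Kim and Korostelev (2000) and by Arias-Castro and Rodr\'iguez-Casal (2017), and Cohen-Steiner and Commaret (2024) recover intrinsic volumes from Hausdorff approximations. The survey by Brunel (2018) records as open, for every intrinsic volume other than the volume, whether $V_j(\widehat C)$ is minimax optimal.

We determine the minimax rate for every intrinsic volume over all convex bodies. As in Baldin and Rei\ss{} (2016), we first observe a Poisson point process (PPP) of intensity $\lambda$ on $C$,
\[
X_1,\dots,X_N\overset{i.i.d.}{\sim}U(C),\qquad N\sim\Poiss(\lambda|C|).
\]
The parameter class $\C$ consists of all convex bodies of volume at least one in the centred ball of radius $R$, where $R\ge R_0(d)$ is fixed. Some restriction on the volume is necessary, because a thin body can have a large surface and contain no observation. The result is
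\begin{equation}\label{main}
\inf_{\widehat V}\sup_{C\in\C}\E_C\big[(\widehat V-V_j(C))^2\big]^{1/2}\asymp\lambda^{-\rho},
\quad
\rho=\frac1{2d-j+1}\Big(2+\frac{j-1}{(d+2)(d-j)+2}\Big).
\end{equation}
For $j=d$ this is the known rate. In dimension four, for instance, the exponents for $V_1,\dots,V_4$ are $1/4$, $29/98$, $3/8$ and $7/10$. The least favourable bodies have a curved edge of dimension $j-1$, so for $j<d$ the rate is governed by the singularities of the boundary.

Section~\ref{digression} collects the geometric tools. The estimator for known $\lambda$ is constructed in Section~\ref{oracle}. As for quadratic functionals of a density (Bickel and Ritov, 1988), we approximate the target by the mean of a U-statistic. The difficulty is to use only $d-j+1$ points at a time and still measure the angle at every edge correctly. For $j\le d-2$ the obvious device, a digitised Crofton formula, fails on thin wedges. In Theorem~\ref{local} we instead write curvature integrals as superpositions of functionals that are polynomial in suitable \emph{complex} coordinates. These can be smoothed with a holomorphic kernel in the manner of Baouendi and Treves (1981). Applied on cells fitted to a pilot estimate, this yields the upper bound, Theorem~\ref{upper}.

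The lower bound, Theorem~\ref{lower}, uses two priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999), and hides their difference in a random subspace, as in Diakonikolas, Kane and Stewart (2017). Infinitely many moments have to be matched within the class of convex sets. Proposition~\ref{cayley} achieves this by means of Cayley's identity. Section~\ref{unknown} treats unknown intensity and fixed sample size. Section~\ref{hull} answers Brunel's question and shows that unbiased estimation is particular to the volume. Theorem~\ref{local} is proved in the Appendix.

\section{Digression on valuations and convex functions}\label{digression}

From now on $d\ge2$, $1\le j\le d-1$ and
\[
m=d-1,\quad q=d-j,\quad k=q+1,\quad \Delta=(d+2)q+2,\quad\text{so that}\quad
\rho=\frac{2+(d-k)/\Delta}{d+k}.
\]
The centred closed ball of radius $r$ in the space at hand is $B_r$. Constants $c>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$ and $R$. The exponent $b$ depends only on $d$. Both $b$ and $c$ may change from line to line. For symmetric convex sets, $S\asymp S'$ means that each lies in a constant multiple of the other.

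We use Schneider (2014) for convex geometry. The functional $V_j$ is continuous and monotone, and $V_1(K)$ is a multiple of the spherical mean of the support function $h_K$. By Groemer's extension theorem, a linear relation between the indicator functions of finitely many compact convex sets implies the same relation between their values $V_j(K)$, and between their values $h_K(u)$. We call this \emph{additivity}. If $\partial C$ is smooth, then
\begin{equation}\label{curv}
V_j(C)=c_{d,j}\int_{\partial C}H_{q-1},
\end{equation}
where $H_{q-1}$ is the elementary symmetric function of degree $q-1$ of the principal curvatures. On the graph of $g:\R^m\to\R$ the integrand is a combination of minors of $\nabla^2g$. This suggests the following class.

\begin{definition}
A functional of order $q$ is a map
\[
\Phi(g)=\sum_{|I|=|J|\le q-1}\int_{\R^m}c_{IJ}\big(x,g(x),\nabla g(x)\big)\det\big(\nabla^2g(x)\big)_{IJ}\,dx
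\]
with smooth coefficients $c_{IJ}(x,y,p)$ that vanish for $|x|\ge1$. We write $\|\Phi\|$ for the supremum of $(1+|y|+|p|)^{-3}|\partial^\gamma c_{IJ}|$ over all points, all $I,J$ and $|\gamma|\le n_0$, where $n_0=n_0(d)$ is sufficiently large.
\end{definition}

Equivalently, $\Phi(g)$ is the integral over $\{(x,g(x),\nabla g(x))\}$ of an $m$-form on $\R^{2m+1}$ that has degree at most $q-1$ in the differentials $dp_a$. For smooth convex $f$ the map $x\mapsto x+\nabla f(x)$ is injective, so for every ball $B$
\begin{equation}\label{area}
\int_B\det(I+\nabla^2f)\le|B+\nabla f(B)|.
\end{equation}

The local resolution of a sample is described by a version of the Macbeath regions used by B\'ar\'any and Larman (1988). Let $h:\R^m\to\R$ be convex with Lipschitz constant $\lesssim1$, put $f=h+|\cdot|^2$ and
\[
S_h(x,t)=\{z:\ f(x+z)+f(x-z)-2f(x)\le t\}.
\]
These sets are symmetric and convex, and
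\begin{equation}\label{scal}
S_h(x,t)\subset S_h(x,st)\subset sS_h(x,t)\quad(s\ge1),\qquad
B_{ct}\subset S_h(x,t)\subset B_{\sqrt t}\quad(t\le1).
\end{equation}
If the affine function $\ell$ supports $h$ at $x$, then $0\le h-\ell\le t$ on $x+S_h(x,t)$, and likewise for $f$.

Let $v=1/\lambda$ be small. Define $t=t_h(x)$ by $t|S_h(x,t)|=v$, and put $S_h(x)=S_h(x,t)$. Let $a_1\le\dots\le a_m$ be the semi-axes of the John ellipsoid of $S_h(x)$, and put $\sigma_h(x)=\prod_{r\le q}(t/a_r^2)$. By \eqref{scal} we have $t\lesssim v^{1/d}$ and $t\lesssim a_r\le\sqrt t$. Hence
\begin{equation}\label{mass}
\sigma_h(x)\lesssim t^{-q},\qquad |S_h(x)|\,\sigma_h(x)\lesssim1\wedge vt^{-k}.
\end{equation}

\begin{lemma}\label{sections}
\textup{(a)} If $x'\in x+\frac12S_h(x)$, then $t_h(x')\asymp t_h(x)$ and $S_h(x')\asymp S_h(x)$.

\noindent\textup{(b)} For $t\le1$, the integral of $\sigma_h$ over $\{x\in B_2:t/2<t_h(x)\le t\}$ is $\lesssim1\wedge v^2t^{-d-k}$.
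\end{lemma}

\begin{proof}
Let $\ell$ support $f$ at $x$, with slope $p_0$, and put $u=f-\ell\ge0$.

(a) Let $t=t_h(x)$. Since $u\le t$ on $x+S_h(x)$, we have $\frac12S_h(x)\subset S_h(x',2t)$. Conversely, $z\in S_h(x',t)$ implies $u(x'\pm z)\le3t$. Averaging with the point $2x-x'$ gives $u(x\pm z/2)\le2t$. Thus $\frac14S_h(x)\subset S_h(x',t)\subset8S_h(x)$, and the claim follows from \eqref{scal}.

(b) We use the logarithmic Laplace transform, as in Klartag (2006). With the Legendre transform $f^*$, let
\[
f_t(x)=t\log\int e^{(p\cdot x-f^*(p))/t}\,dp,\qquad U(p)=f(x)+f^*(p)-p\cdot x .
\]
Then $\nabla f_t(x)$ and $t\nabla^2f_t(x)$ are the mean and covariance of the density proportional to $e^{-U/t}$. The function $U\ge0$ is convex and vanishes at $p_0$. The set $P=\{U\le t\}$ is bounded uniformly in $x\in B_2$, and $\{U\le st\}\subset p_0+s(P-p_0)$ for $s\ge1$. So the mean is bounded, and the density is $\gtrsim1/|P|$ on $P$.

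Let $z\in\partial S_h(x,t)$, with the sign chosen so that $u(x+z)\ge t/2$. For $p\in\partial f(x+z)$ and $W=(p-p_0)\cdot z$ we have $U(p)=W-u(x+z)$. Hence $W\ge t/2$ and $p_0+\frac t{2W}(p-p_0)\in P$. The range of $p\cdot z$ on $P$ therefore has length at least $t/2$, and its variance is $\gtrsim t^2$. This proves $z^\top\nabla^2f_t(x)z\gtrsim t$ on $\partial S_h(x,t)$. Where $t_h(x)\asymp t$, it follows that
\[
\det(I+\nabla^2f_t(x))\gtrsim\prod_{r\le m}(1+t/a_r^2)\gtrsim\sigma_h(x)+t^{d+1}v^{-2}.
\]
By \eqref{area}, the integral in question is $\lesssim1$ and its domain has measure $\lesssim v^2t^{-d-1}$. Now use $\sigma_h\lesssim t^{-q}$.
\end{proof}

\section{Oracle case: the minimax rate for known $\lambda$}\label{oracle}

We begin with a single cell, which contains only a few observations near the boundary. The next theorem makes the bias arbitrarily small at a precise cost in variance. Its bounds do not involve the second derivatives of $g$.

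\begin{theorem}\label{local}
Let $\Phi$ be a functional of order $q$ and let $0<\eps\le1$. Suppose that a PPP of known intensity $\nu\gtrsim1$ is observed on $\{(x,y):x\in B_3,\ y\ge g(x)\}$. There is an estimator $\widehat\Phi$ such that, for every $L\ge1$ and every smooth convex $g$ with $-L\le g\le1$ on $B_3$,
\[
|\E[\widehat\Phi]-\Phi(g)|\lesssim L^b\|\Phi\|\,\eps,\qquad
\Var(\widehat\Phi)\lesssim L^b\|\Phi\|^2\eps^{2-\Delta}.
\]
\end{theorem}

The proof is in the Appendix. When many cells are added up, the stochastic errors average out.

\begin{theorem}\label{upper}
For known $\lambda\ge1$ there is an estimator $\widehat V_j$ with
\[
\sup_{C\in\C}\E_C\big[(\widehat V_j-V_j(C))^2\big]^{1/2}\lesssim\lambda^{-\rho}.
\]
\end{theorem}

\begin{remark}
The estimator below is randomised. Since $\widehat C$ is a sufficient statistic (Baldin and Rei\ss, 2016), conditioning on $\widehat C$ removes the randomisation and does not increase the risk. No claim is made about the performance in small samples.
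\end{remark}

\begin{proof}
We may assume that $\lambda$ is large. The estimator will be clipped to $[0,V_j(B_R)]$. Both $V_j(C)$ and, in total variation, the law of the data depend continuously on $C$. After enlarging $R$ it therefore suffices to prove a uniform bound over bodies with smooth boundary. We split the data at random into three independent PPPs of intensity $\lambda/3$.

\step{Step 1: reduction to a graph}
Every $C\in\C$ contains a ball of radius $2r$, where $r=r(d,R)$. Up to probability $O(e^{-c\lambda})$, the hull of the first process contains a ball of radius $r$. We condition on this and choose coordinates in which that ball is $B_4$. Insert into \eqref{curv} a fixed finite partition of unity, subordinate to unit balls with centres at distance at least $4$ from the origin. It suffices to estimate each of the resulting terms.

Rotate the unit ball in question so that its centre is on the negative $y$-axis. Over $B_3\subset\R^m$ the lower boundary of $C$ is the graph of a smooth convex function $g\le0$ with Lipschitz constant $L_0\lesssim1$. We extend $g$ to a convex $L_0$-Lipschitz function on $\R^m$. The term to be estimated is $\Phi(g)$ for a known functional of order $q$, whose coefficients can be taken compactly supported. After replacing the points with $y>0$ by simulated ones, we observe the other two processes on the whole epigraph of $g$ over $B_3$.

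\step{Step 2: a pilot estimate}
Let $\widehat g\ge g$ be the largest convex $L_0$-Lipschitz function below all points of the second process. Fix $x\in B_2$, write $t=t_g(x)$ and $S=S_g(x)$, and let $\ell$ support $g$ at $x$. Choose a centred parallelepiped $\Pi\subset S$ with $\Pi\asymp S$. Let $Z(x)$ be the least $s\ge2$ such that $\widehat g\le g+st$ on $x+\frac12\Pi$.

Identify $x+\Pi$ with $[-1,1]^m$ and consider the $2^m$ corner boxes $\prod\pm[\frac12,1]$. If above each of them there is an observation between $\ell+t$ and $\ell+st$, then $Z(x)\le s$ by convexity. These regions lie in the epigraph and have volume $\gtrsim(s-1)v$. Hence $\P(Z(x)>s)\lesssim e^{-cs}$, and each moment of $Z(x)$ is bounded.

Comparing second differences gives $\frac12\Pi\subset S_{\widehat g}(x,3Zt)$ and $S_{\widehat g}(x,t)\subset S_g(x,3Zt)$, with $Z=Z(x)$. By \eqref{scal},
\begin{equation}\label{compare}
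Z(x)^{-b}\lesssim\frac{t_{\widehat g}(x)}{t_g(x)},\ \frac{\sigma_{\widehat g}(x)}{\sigma_g(x)}\lesssim Z(x)^b.
\end{equation}

\step{Step 3: cells}
By Lemma~\ref{sections}(a), the sets $S_{\widehat g}(x)$ are the unit balls of a slowly varying metric. The standard covering construction (H\"ormander, 1990, Section~1.4) gives points $x_i$, positive definite matrices $A_i$ and smooth functions $\psi_i$ with the following properties.
\begin{itemize}
\item $A_iB_6\subset S_{\widehat g}(x_i)$, and $A_iB_1\asymp S_{\widehat g}(x_i)$.
\item Each cell $U_i=x_i+A_iB_3$ meets a bounded number of other cells.
\item $\psi_i$ is supported in $x_i+A_iB_1$, and $\sum\psi_i=1$ on $B_2$. In the coordinates $\tilde x=A_i^{-1}(x-x_i)$ of any cell, all these functions have bounded derivatives of each order.
\end{itemize}
Let $t_i=t_{\widehat g}(x_i)$ and $\mu_i=|U_i|\sigma_{\widehat g}(x_i)$. Let $\ell_i$ support $\widehat g$ at $x_i$, and put $g_0=\sum\psi_i\ell_i$. From now on we consider only the cells that meet $B_1$, all of which lie in $B_2$. On $U_i$ we regard
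\[
\tilde g_i=(g-\ell_i)/t_i,\qquad \tilde g_{0,i}=(g_0-\ell_i)/t_i
\]
as functions of $\tilde x$. If $x\in U_i\cap U_{i'}$, then both $\ell_i$ and $\ell_{i'}$ are within $O(t_i)$ of $\widehat g$ on $x+cA_iB_1$. So $\tilde g_{0,i}$ has bounded derivatives of each order.

We have $\tilde g_i\le1$ on $B_6$. At the point corresponding to any $x\in U_i$, \eqref{compare} gives $-\tilde g_i\lesssim Z(x)^b$. By convexity, $-L_i\le\tilde g_i\le1$ on $B_3$ with
\begin{equation}\label{Li}
1\le L_i\lesssim\inf_{x\in U_i}Z(x)^b .
\end{equation}

\step{Step 4: localising the functional}
We claim that
\begin{equation}\label{decomp}
\Phi(g)=\Phi(g_0)+\sum_i\Phi_i(\tilde g_i),\qquad\|\Phi_i\|\lesssim t_i\mu_i,
\end{equation}
where the $\Phi_i$ are functionals of order $q$ determined by the pilot estimate.

The first variation of $\Phi$ is computed as in Rumin (1994). Write $\Phi(g)=\int\jmath_g^*\omega$, where $\jmath_g(x)=(x,g(x),\nabla g(x))$ and $\omega$ does not contain $dy$. Let $\theta=dy-p\cdot dx$. On forms in $dx$ and $dp$, multiplication by $d\theta$ maps the $(m-1)$-forms bijectively to the $(m+1)$-forms and raises the $dp$-degree by one. Hence $d\omega=\theta\wedge\alpha+d\theta\wedge\xi$, where $\alpha=\partial_y\omega$ and $\xi$ have $dp$-degree at most $q-1$ and are supported where $\omega$ is. Put $u=g-g_0$ and $\jmath_s=\jmath_{g_0+su}$. Since $\jmath_s^*\theta=0$, Cartan's formula gives
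\[
\frac d{ds}\Phi(g_0+su)=\int\big(u\,\jmath_s^*\alpha-du\wedge\jmath_s^*\xi\big)=\sum_i\int\psi_iu\,\jmath_s^*(\alpha+d\xi).
\]

In the $i$-th term rotate so that $A_i$ is diagonal, with entries $a_r$, and substitute
\[
x=x_i+A_i\tilde x,\qquad y=\ell_i(x)+t_i\tilde y,\qquad p=\nabla\ell_i+t_iA_i^{-1}\tilde p .
\]
This affine map has bounded derivative, because $t_i\lesssim a_r\lesssim\sqrt{t_i}$. An $m$-form $dp_I\wedge dx_J$ with $|I|\le q$ acquires the factor
\[
\det A_i\prod_{r\in I}(t_i/a_r)\prod_{r\notin J}a_r^{-1}\lesssim\mu_i .
\]
The same bound holds for terms containing $dy=\nabla\ell_i\cdot dx+t_i\,d\tilde y$. In the new coordinates the coefficients of $\alpha$ and $d\xi$, with all their derivatives, are thus $O(\mu_i)$.

The Poincar\'e homotopy operator in the variable $\tilde p$ now gives $d\xi=\alpha'+d\xi'$. Here $\alpha'$ has $d\tilde p$-degree zero and $\xi'$ has $d\tilde p$-degree at most $q-1$. Their coefficients, with all derivatives, are $O(\mu_i)$ and $O(\mu_i(1+|\tilde p|))$ respectively. With $\tilde u=\tilde g_i-\tilde g_{0,i}$, the $i$-th term becomes
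\[
t_i\int\Big(\psi_i\tilde u\,\jmath_s^*(\alpha+\alpha')-d(\psi_i\tilde u)\wedge\jmath_s^*\xi'\Big),
\qquad \jmath_s=(1-s)\jmath_{\tilde g_{0,i}}+s\jmath_{\tilde g_i}.
\]
As a function of $\tilde g_i$ this is a functional of order $q$ and of norm $O(t_i\mu_i)$. Integration over $s\in[0,1]$ proves \eqref{decomp}.

\step{Step 5: the risk}
In the coordinates $(\tilde x,\tilde y)$ the third process has known intensity $\lambda t_i\det A_i/3\asymp1$. Let $\widehat\Phi_i$ be the estimator of Theorem~\ref{local} with $\eps_i^\Delta=1\wedge vt_i^{-k}$, and estimate $\Phi(g)$ by $\Phi(g_0)+\sum\widehat\Phi_i$.

Put $e(t)=v^{1/\Delta}t^{1-k/\Delta}$. Then $t_i\eps_i\le e(t_i)$, and $\mu_i\lesssim\eps_i^\Delta$ by \eqref{mass}. Given the pilot, $\widehat\Phi_i$ therefore has bias $\lesssim L_i^be(t_i)\mu_i$ and variance $\lesssim L_i^be(t_i)^2\mu_i$. Estimators in disjoint cells are independent. By the bounded overlap, Lemma~\ref{sections}(a), \eqref{compare} and \eqref{Li}, the conditional bias and variance of the sum are at most constant multiples of
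\[
\int_{B_2}Z^b\,e(t_g)\,\sigma_g\qquad\text{and}\qquad\int_{B_2}Z^b\,e(t_g)^2\,\sigma_g .
\]
Only $Z$ is random here. By Minkowski's inequality the mean squared error is $\lesssim I_1^2+I_2$, where $I_s=\int_{B_2}e(t_g)^s\sigma_g$. Let $w=v^{2/(d+k)}$. Summing Lemma~\ref{sections}(b) over dyadic $t$ gives
\[
I_s\lesssim\sum_te(t)^s\big(1\wedge(w/t)^{d+k}\big)\lesssim e(w)^s=\lambda^{-s\rho},\qquad s=1,2,
\]
because $0<s(1-k/\Delta)<d+k$.
\end{proof}

For the lower bound we alter the cross-section of an edge. The alteration must change the mean width of the cross-section, but it must be invisible to any $k-1$ points and to integrals over parallel planes.

\begin{proposition}\label{cayley}
Let $\Gamma\subset\R^k$ be a pointed closed convex circular cone with interior points, and let $n,l_0\ge0$ be integers. There are a centred ball $Q$ and a finite signed measure $\mu$ on the closed convex sets $K\subset\Gamma$ with $\Gamma\setminus K\subset\operatorname{int}Q$, such that the following holds.
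\begin{enumerate}
\item[\textup{(i)}] The function $H(u)=\int h_{K\cap Q}(u)\,\mu(dK)$ is nonnegative and not identically zero.
\item[\textup{(ii)}] For $0\le l\le k-1$ and all locally bounded measurable $f_1,\dots,f_l$,
\begin{equation}\label{vanish}
\int\prod_{i=1}^l\Big(\int_{\Gamma\setminus K}f_i\Big)\,\mu(dK)=0 .
\end{equation}
\item[\textup{(iii)}] Equation \eqref{vanish} holds for all $l\le l_0$ if there is a two-dimensional subspace $E$ such that every $f_i$ is a polynomial of degree at most $n$ on each translate of $E$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Omega=\det(\partial/\partial G_{ab})$ act, in the sense of distributions, on functions of a $k\times k$ matrix $G$ with $\det G>0$. It commutes with left and right multiplication by rotations. Cayley's identity (Caracciolo, Sokal and Sportiello, 2013, Theorem~2.1) states that for $|I|=|J|=a$
\[
\det(\partial_{IJ})(\det G)^s=s(s+1)\cdots(s+a-1)(\det G)^{s-1}(-1)^{\sum I+\sum J}\det G_{I^cJ^c}.
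\]
If $F$ does not depend on $a\ge1$ of the rows, or on $a$ of the columns, Laplace expansion of $\Omega$ along these gives
\begin{equation}\label{kill}
\Omega\big[(\det G)^{1-a}F(G)\big]=0 .
\end{equation}
If $H$ is positively homogeneous of degree one, then
\begin{equation}\label{keep}
\Omega\big[(\det G)^sH(G^\top u)\big]=s(s+1)\cdots(s+k-2)\,(s+k)\,(\det G)^{s-1}H(G^\top u).
\end{equation}
To see this, take $u=e_1$ and expand $\Omega$ along the first row. Cayley's identity leaves $s\cdots(s+k-2)\sum_a\partial_{1a}[G_{1a}(\det G)^{s-1}H]$, and Euler's relation supplies the factor $s+k$. The constant in \eqref{keep} is nonzero for $s=1-k$ and for $s\le-k-1$.

We construct $\mu$ by induction on $l$. Start with $\mu=\delta_\Gamma-\delta_K$, where $K$ is $\Gamma$ with its tip cut off. Then (i) holds, and so does \eqref{vanish} for $l=0$. Since $\mu$ has total mass zero, additivity shows that $H$ does not change when $Q$ is enlarged.

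Suppose that $\mu$ satisfies (i) and all the required equations with fewer than $l$ factors. Choose a smooth probability density $\chi$, compactly supported in the nonempty open set of matrices with $\det G>0$ and $\Gamma\setminus\{0\}\subset\operatorname{int}G\Gamma$. Choose $u_0$ such that $u_0+GQ\subset\Gamma$ on this support, and put $K^G=\Gamma\cap(u_0+GK)$. With $A=\Gamma\setminus K$,
\begin{equation}\label{glue}
\Gamma\setminus K^G=\big(\Gamma\setminus(u_0+G\Gamma)\big)\,\cup\,(u_0+GA).
\end{equation}
The union is disjoint and uniformly bounded. Let $\mu'$ be the image of $\nu\otimes\mu$ under $(G,K)\mapsto K^G$, where
\[
\nu(dG)=c_*(\det G)^s\,\Omega^r\big[(\det G)^{r-s}\chi(G)\big]\,dG .
\]
We take $s=1-k$ and $r=1$ if $l<k$. If $l\ge k$, we take $s=-k-1$ and $r>k(l-k)+ln$.

By additivity, the function in (i) for $\mu'$ is $\int H(G^\top u)\,\nu(dG)$. By \eqref{keep} it equals $\int H(G^\top u)\chi(G)\,dG$ for a suitable real $c_*$. So (i) is preserved.

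Next insert \eqref{glue} into \eqref{vanish} and expand the product. The hypotheses on the $f_i$ are invariant under affine maps. So for each $G$, every term with fewer than $l$ factors that depend on $A$ vanishes after integration against $\mu$. This preserves the equations already obtained. With $l$ factors, the only remaining term is an integral over $(u_1,\dots,u_l)\in A^l$ of
\[
(\det G)^lF(G),\qquad F(G)=\prod_{i=1}^lf_i(u_0+Gu_i).
\]
It suffices to show that $\Omega^r[(\det G)^{s+l}F]=0$.

If $l<k$, then after a rotation $F$ depends on only $l$ columns, and \eqref{kill} applies with $a=k-l$. If $l\ge k$, rotate $E$ to the first coordinate plane. Then $(\det G)^{s+l}F$ is a sum of terms $\pi(G)(\det G)^{-1}F_0(G)$, where $F_0$ does not depend on the first two rows and $\pi$ is a polynomial of degree less than $r$. By \eqref{kill}, $\Omega$ annihilates $(\det G)^{-1}F_0$. All derivatives of order less than $r$ of the symbol $\det^r$ are divisible by $\det$. Leibniz' rule therefore shows that $\Omega^r$ annihilates each term.
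\end{proof}

\begin{theorem}\label{lower}
There is a constant $c>0$ such that for all large $\lambda$
\[
\inf_{\widehat V}\sup_{C\in\C}\P_C\big(|\widehat V-V_j(C)|\ge c\lambda^{-\rho}\big)\ge c,
\]
where the infimum is over all estimators in the PPP model with known intensity $\lambda$.
\end{theorem}

\begin{proof}
\emph{Step 1: the bodies.}
Let $\mathbf e=(1,\dots,1)\in\R^k$ and
\[
P=\{(u,z)\in\R^k\times\R^{j-1}:\ u_1,\dots,u_k\ge|z|^2\},\qquad C_0=P\cap B_R .
\]
Put $w=\lambda^{-2/(d+k)}$. For $z_i\in B_1\subset\R^{j-1}$ the affine map
\[
T_i(u,z)=\big(wu+(|z_i|^2+2\sqrt w\,z_i\cdot z)\mathbf e,\ z_i+\sqrt w\,z\big)
\]
preserves $P$ and has determinant $1/\lambda$.

Let $\Gamma$ be a circular cone whose interior contains $[0,\infty)^k\setminus\{0\}$. Take $\mu$ from Proposition~\ref{cayley} with $l_0=\Delta$ and $n=(k-1)(j-2)_+$. Normalise it so that $\mu=\mu_+-\mu_-$ with probability measures $\mu_\pm$. For small $\eps>0$ consider the convex cylinders
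\[
Y(K)=\{X\in\R^d:\ O^\top X-\tau\in\eps K\}.
\]
Here $\tau$ is uniform in a small fixed ball around $\mathbf e$. Independently, $O$ is a $d\times k$ matrix with orthonormal columns, uniform in a small fixed neighbourhood of the inclusion $u\mapsto(u,0)$.

Far from the origin $|z|=o(|u|)$ on $P$. Hence there is a fixed ball $B$ that contains $P\setminus Y(K)$ and $P\cap Y(K\cap Q)$ in its interior. Choose $M\asymp w^{-(j-1)/2}$ points $z_i$ such that the windows $T_iB$ are disjoint. Given one cylinder $Y_i$ for each window, or $Y_i=\R^d$, put $C=C_0\cap\bigcap_iT_iY_i$. For $R\ge R_0(d)$ and small $w$, the windows lie in $B_R$ and $C\in\C$. By additivity,
\begin{equation}\label{sum}
V_j(C)=\text{const}+\sum_{i=1}^MV_j\big(T_i(P\cap B\cap Y_i)\big).
\end{equation}
Each summand is at most $V_j(T_iB)\lesssim\delta:=w^{(j+1)/2}$.

Under the priors $\pi_\pm$ the $Y_i$ are independent. With probability $1/2$ we take $Y_i=\R^d$. Otherwise $Y_i=Y(K)$ with $K\sim\mu_\pm$.

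\step{Step 2: separation}
We show that for all $i,O,\tau$ and all small $\eps$
\begin{equation}\label{gap}
\int V_j\big(T_i(P\cap B\cap Y(K))\big)\,\mu(dK)\gtrsim\eps\delta .
\end{equation}
By additivity we may replace $K$ by $K'=K\cap Q$, and then omit $B$. The set $P-O\tau$ contains a fixed ball around the origin. Let $W$ be its intersection with $\ker O^\top$, a uniformly bounded convex body of dimension $j-1$. Then $P\cap Y(K')$ lies between the two prisms $O\tau+(1\pm c\eps)W+\eps OK'$.

Let $T$ be the linear part of $T_i$. Expand $V_j$ of the images of these prisms into mixed volumes. All coefficients are $\lesssim\delta$ by monotonicity. The term without $K'$ vanishes, since $\dim W<j$. The linear term is given by the projection formula for mixed volumes (Schneider, 2014, Theorem~5.3.1). We obtain
\[
V_j\big(T_i(P\cap Y(K'))\big)=c\,\eps\,|TW|\,V_1(\Pi TOK')+O(\eps^2\delta),
\]
where $\Pi$ projects onto the orthogonal complement of $TW$, and $|TW|\asymp w^{(j-1)/2}$.

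The span of $TW$ is a graph of bounded slope over the $z$-space. Modulo $\ker O^\top$, the vector $Ou$ equals $(G_0u,0)$ with $G_0$ close to the identity. Hence $\Pi TO=wG$, where $G$ and $G^{-1}$ are bounded. By Proposition~\ref{cayley}(i), $\int V_1(GK')\,\mu(dK)=c\int_{|u|=1}H(G^\top u)\,du\gtrsim1$. This proves \eqref{gap}.

\step{Step 3: indistinguishability}
Pulled back by $T_i$, the observation in a window is a PPP of intensity one on $P\cap B\cap Y_i$. It can be obtained by thinning from a PPP on $Y_i$ with intensity measure $\lambda_0\gamma$, where $\gamma$ is the standard Gaussian measure and $\lambda_0$ is a large constant. We work in this more informative experiment. Let $L_\pm$ be the likelihood ratios of the two mixtures with respect to the case $Y_i=\R^d$. We claim that
\begin{equation}\label{chi}
\|L_+-L_-\|_{L^2}^2\lesssim\eps^\Delta .
\end{equation}

The likelihood ratios of two cylinders $Y,Y'$ have inner product $\exp(\lambda_0\gamma(Y^c\cap Y'^c))$. So the left side of \eqref{chi} is at most the expectation, over independent $(O,\tau)$ and $(O',\tau')$, of
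\begin{equation}\label{double}
\Big|\iint\exp\big(\lambda_0\gamma(Y(K)^c\cap Y'(K')^c)\big)\,\mu(dK)\,\mu(dK')\Big| .
\end{equation}
For $X\sim\gamma$ put $U=O^\top X$ and $U'=O'^\top X$. In suitable orthonormal bases of the two copies of $\R^k$ we have $U'=\Sigma U+S\xi$, with an independent standard Gaussian vector $\xi$, $S=\operatorname{diag}(s_1,\dots,s_k)$ and $\Sigma=(I-S^2)^{1/2}$. Here $s_1\ge s_2\ge\dots$ are the singular values, padded with zeros, of the $(j-1)\times k$ matrix $\Xi=O_\perp^\top O'$, and $O_\perp$ completes $O$ to an orthogonal matrix.

For $F\subset\R^k$ define, with the Gaussian density $\varphi$,
\[
f_F(u)=\eps^k\varphi(\tau+\eps u)\,\P\big(\Sigma(\tau+\eps u)+S\xi\in\tau'+\eps F\big).
\]
Let $A=\Gamma\setminus K$ and $A'=\Gamma\setminus K'$. The Gaussian measure in \eqref{double} equals $\text{const}+\ell(A)+\ell'(A')+\beta(A,A')$, where
\[
\ell(A)=\int_Af_{\Gamma^c},\qquad\beta(A,A')=\int_Af_{A'},
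\]
and $\ell'$ is defined symmetrically. All three terms are $O(\eps^k)$. Expand the exponential into monomials $\ell^a\ell'^{a'}\beta^r$. Those of total degree above $\Delta$ together contribute $O(\eps^\Delta)$. By Proposition~\ref{cayley}(ii), a monomial integrates to zero unless $a+r\ge k$ and $a'+r\ge k$.

To bound the remaining ones, put
\[
\bar\beta=\eps^k\,\E_\xi\big[(1+|\xi|)^{n+1}\1(\Sigma\tau+S\xi-\tau'\in2\eps Q)\big],\qquad
\theta_1=1\wedge\frac\eps{s_1},\quad\theta_2=1\wedge\frac\eps{s_2}.
\]
Then $\beta\lesssim\bar\beta$. Suppose that $s_2>\eps$. Derivatives of $f_F$ in $u_1$ and $u_2$ can be moved onto the density of $(\xi_1,\xi_2)$. On $Q$, a derivative of order $i\le n+1$ is therefore $\lesssim\theta_2^i\eps^k$ for $F=\Gamma^c$, and $\lesssim\theta_2^i\bar\beta$ for $F=A'$. Replace each $f_F$ by its Taylor polynomial of degree $n$ in $(u_1,u_2)$. By Proposition~\ref{cayley}(iii), the resulting product integrates to zero against $\mu(dK)$. Consequently
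\[
\Big|\iint\ell^a\ell'^{a'}\beta^r\,d\mu\,d\mu\Big|\lesssim\eps^{k(a+a')}\bar\beta^{\,r}\,\theta_2^{n+1}.
\]
For $s_2\le\eps$ this bound is trivial.

We have $\bar\beta\lesssim\eps^k\theta_1$ and $\int\bar\beta\,d\tau'\lesssim\eps^{2k}$. Moreover $\eps^{2k}\le\eps^k\theta_1$ and $\min(a,a')+r\ge k$. After averaging over $\tau'$, each remaining monomial thus contributes at most a constant times
\begin{equation}\label{mono}
\eps^{2k}(\eps^k\theta_1)^{k-1}\theta_2^{n+1}.
\end{equation}
For $j=1$ this is $\eps^{k^2+k}=\eps^\Delta$.

Let $j\ge2$. The matrix $\Xi$ has a bounded density, since $O'$ is close to $O$. Hence
\[
\P(s_1\le x,\ s_2\le y)\lesssim x^{d-1}y^n .
\]
Indeed, the row and column of the largest entry contain $d-1$ entries, all of size at most $x$. They determine each of the other $n$ entries up to $O(y)$, because all $2\times2$ minors are at most $s_1s_2$. Summation over dyadic $x,y\in[\eps,2]$, with $d>k$, gives $\E[\theta_1^{k-1}\theta_2^{n+1}]\lesssim\eps^{k-1+n}$. The expectation of \eqref{mono} is therefore $\lesssim\eps^{k^2+k+(k-1)(j-1)}=\eps^\Delta$, which proves \eqref{chi}.

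\step{Step 4: conclusion}
Let $j\ge2$ and $\eps=c_0M^{-1/\Delta}$. Since $L_-\ge1/2$, the $\chi^2$-divergence in each window is $\lesssim\eps^\Delta$. The windows are independent, so for small $c_0$ the laws of the data under $\pi_+$ and $\pi_-$ are at total variation distance at most $1/2$. By \eqref{sum} and \eqref{gap}, the prior means of $V_j(C)$ differ by
\[
\gtrsim M\eps\delta\asymp wM^{-1/\Delta}\asymp\lambda^{-\rho}.
\]
The prior standard deviations are $\lesssim\sqrt M\delta$, which is of smaller order because $\Delta>2$. Chebyshev's inequality and the usual reduction to testing $\pi_+$ against $\pi_-$ give the theorem.

For $j=1$ we have $\rho=1/d$. Here it suffices to compare a cube with the same cube from which a regular corner of volume $1/\lambda$ has been cut.
\end{proof}

\section{Unknown intensity $\lambda$ and fixed sample size}\label{unknown}

For a sample of size $n$, knowing the intensity amounts to knowing the volume. The volume can be estimated faster than at the rate $n^{-1/2}$, and so this knowledge does not affect the rate for $V_j$.

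\begin{theorem}
For $n$ independent uniform observations on $C\in\C$, the minimax root mean squared error for $V_j(C)$ is of order $n^{-\rho}$. In the PPP model the rate $\lambda^{-\rho}$ is attained by an estimator that does not depend on $\lambda$.
\end{theorem}

\begin{proof}
A PPP of intensity $2n$ on $C\in\C$ has at least $n$ points with probability tending to one. So the lower bound follows from Theorem~\ref{lower}.

For the upper bound take two disjoint blocks of $n'\asymp n$ observations. From the first keep a $\Poiss(n'/2)$ number of points. Up to an exponentially small probability this produces a PPP of unknown intensity. By Theorems~3.2 and~4.5 of Baldin and Rei\ss{} (2016), their volume estimator $\widehat\vartheta$, clipped to $[1,|B_R|]$, satisfies $\E|\widehat\vartheta-|C||\lesssim n^{-(d+3)/(2d+2)}$ uniformly over $\C$.

Put $\lambda=n'/(2|B_R|)$ and keep a $\Poiss(\lambda\widehat\vartheta)$ number of points from the second block. The total variation distance between $\Poiss(\lambda\widehat\vartheta)$ and $\Poiss(\lambda|C|)$ is $\lesssim\sqrt\lambda\,|\widehat\vartheta-|C||$. The retained points can therefore be coupled with a PPP of intensity exactly $\lambda$, with failure probability $O(n^{-1/(d+1)})$. Apply the bounded estimator of Theorem~\ref{upper} to them.

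Repeat this on $4d+3$ disjoint pairs of blocks and take the median. With probability $1-O(n^{-2})$ more than half of the couplings succeed. The error of the median is then at most the largest of the $4d+3$ errors made on the exact processes. Since $\rho\le1$, the mean squared error is $\lesssim n^{-2\rho}$. In the PPP model with unknown intensity, use this estimator conditionally on $N$.
\end{proof}

\section{Unbiasedness and the convex hull estimator}\label{hull}

The construction for the lower bound also settles the behaviour of the two most obvious kinds of estimator.

\begin{theorem}
Let $1\le j\le d-1$.

\noindent\textup{(a)} For no $\lambda>0$ is there an estimator of $V_j(C)$ that is unbiased and has finite variance for all $C\in\C$.

\noindent\textup{(b)} The estimator $V_j(\widehat C)$ attains the minimax rate if and only if $j=1$.
\end{theorem}

\begin{proof}
(a) Steps 1--3 of the proof of Theorem~\ref{lower} hold for every $j$ and every small $w$ with $\lambda w^{(d+k)/2}\le1$. Fix such a $w$ and use a single window. Thinning does not increase the $L^2$-distance of likelihood ratios. An unbiased estimator $\widehat V$ would thus satisfy, by \eqref{gap}, \eqref{chi} and the Cauchy--Schwarz inequality,
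\[
\eps\delta\lesssim\E_{C_0}[\widehat V^2]^{1/2}\,\eps^{\Delta/2}.
\]
This fails as $\eps\to0$, since $\Delta>2$.

(b) Let $j\ge2$ and fix a small $\eps$. By \eqref{gap}, in each window there is a cut that lowers $V_j$ by $\gtrsim\delta$. It removes a volume $\lesssim1/\lambda$, so under $C_0$ it removes no observation with probability at least $c$. The hull lies in the body obtained by making all cuts that remove no observation. By \eqref{sum}, the bias at $C_0$ is $\gtrsim M\delta\asymp\lambda^{-2/(d+k)}$, which is of larger order than $\lambda^{-\rho}$.

Let $j=1$. A cap of width $s$ of a body in $\C$ has volume $\gtrsim s^d$. Hence $h_C(u)-h_{\widehat C}(u)$ has $L^2$-norm $\lesssim\lambda^{-1/d}$ for each unit vector $u$. Integration over $u$ gives the claim.
\end{proof}

\section{Appendix}

\subsection{Proof of Theorem~\ref{local}}

In Steps 1--5 we assume that a bound $|g|\le L$ on $B_3$ is known. Only the restriction of $g$ to $B_2$ will matter. By taking a regularised maximum with a steep cone, we extend this restriction to a smooth convex function on $\R^m$ whose derivatives of each positive order are bounded. After multiplying $L$ by a constant, $|\nabla g|\le L$ everywhere.

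\step{Step 1: rational coefficients}
It suffices to treat a single minor of size $q-1$, since smaller minors are covered by the same argument with a smaller $q$. Cut off its coefficient smoothly outside $|y|,|p|\le L$ and take the Fourier transform in $p$. The coefficient becomes $\int\psi_\omega(x,y)e^{i\omega\cdot p}\,d\omega$, where $\psi_\omega$ is supported in $B_1\times[-2L,2L]$ and
\[
\|\psi_\omega\|_{C^2}\lesssim L^b\|\Phi\|(1+|\omega|)^{2-n_0}.
\]
Fix $\omega$, rotate it to $|\omega|e_1$ and put $\Lambda=L+|\omega|$. Let $G$ be the $(q-1)$-fold primitive of $e^{i|\omega|\zeta}$, integrated from $0$. For $|s|\le L$ Cauchy's formula gives
\[
e^{i|\omega|s}=\frac{(q-1)!}{2\pi i}\oint\frac{G(\zeta)}{(\zeta-s)^q}\,d\zeta ,
\]
where the contour runs at distance $1/\Lambda$ from $[-L,L]$. On it $|G|\lesssim L^b$.

Write $f\preceq f'$ for $f\lesssim\Lambda^bf'$, and put $\beta=-1/\zeta$. Then $|\beta|\preceq1$ and $|1+\beta s|^{\pm1}\preceq1$ for $|s|\le L$. It is enough to estimate
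\begin{equation}\label{atom}
\int\psi(x,g)\,\mathcal J^{-q}\det(\nabla^2g)_{IJ}\,dx,\qquad\mathcal J=1+\beta\,\partial_1g,\qquad\|\psi\|_{C^2}\le1,
\end{equation}
with bias $\preceq\eps$ and variance $\preceq\eps^{2-\Delta}$. We then integrate these estimators over $\zeta$ and $\omega$ and take the real part. The integrals converge if $n_0$ is large.

\step{Step 2: complex coordinates}
Put $z(x)=x+\beta g(x)e_1\in\mathbb C\times\R^{m-1}$ and
\[
dz=\mathcal J\,dx,\qquad D_a=\partial_a-\beta\mathcal J^{-1}(\partial_ag)\,\partial_1 .
\]
Then $D_az_{a'}=\delta_{aa'}$, so the $D_a$ commute. Since $\mathcal JD_af=\partial_a(\mathcal Jf)-\partial_1(\beta f\partial_ag)$, they can be integrated by parts against $dz$. Direct computation gives
\begin{equation}\label{hess}
Dg=\mathcal J^{-1}\nabla g,\qquad D^2g=\mathcal J^{-1}E\,\nabla^2g\,E^\top,\qquad E=I-\beta\mathcal J^{-1}\nabla g\,e_1^\top .
\end{equation}
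We have $E^{-1}=I+\beta\nabla g\,e_1^\top$. With $\iota$ denoting contraction with $e_1$, this matrix acts on the $(q-1)$-th exterior power as
\[
1+\beta\,\nabla g\wedge\iota(\cdot)=\mathcal J\Theta,\qquad\Theta=1-\beta\,\iota(Dg\wedge\cdot).
\]
Hence the matrices of minors of size $q-1$ are related by
\begin{equation}\label{poly}
\mathcal J^{-q}\,\textstyle\bigwedge^{q-1}\nabla^2g\;dx=\Theta\,\big(\bigwedge^{q-1}D^2g\big)\,\Theta^\top\,dz .
\end{equation}
The denominator has disappeared. This is the reason for the exponent $q$ in Step~1.

We use the superform notation of Lagerberg (2012). Let $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_m$ generate a Grassmann algebra, and put $d'=\sum\xi_aD_a$ and $d''=\sum\eta_aD_a$. These are anticommuting antiderivations with square zero. Up to nonzero constants, the coefficients of $(d'd''g)^r$ are the minors of size $r$ of $D^2g$. Let $\Psi(x)=\psi(x,g(x))$. By \eqref{poly}, the integral \eqref{atom} is a linear combination, with weights $\preceq1$, of the coefficients of
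\[
F(0)=\int\Psi\,(1+d'g)(1+d''g)(d'd''g)^{q-1}\,dz .
\]

\step{Step 3: a holomorphic kernel}
The segment $\{1+\beta s:|s|\le L\}$ has distance $\succeq1$ from zero. Choose the argument of $\alpha\in\mathbb C$ so that multiplication by $\alpha$ moves its nearest point to the positive axis. The numbers $u_0=\alpha x_1(1+\beta s)$, $x_1\in\R$, then lie in a double sector $|\operatorname{Re}u_0|\succeq|u_0|$ that does not depend on $|\alpha|$. Their distance from the slits $\pm i[1,\infty)$ is $\succeq1+|u_0|$.

Write $x=(x_1,x_\perp)$. If $|x_\perp|\le1$ and $|y|\le L|x|+1$, then $y=sx_1+r$ with $|s|\le L$ and $|r|\le L+1$. So $u=\alpha(x_1+\beta y)$ is within $|\alpha\beta|(L+1)$ of such a $u_0$. We can therefore fix a small $|\alpha|\succeq1$ for which
\begin{equation}\label{slit}
\operatorname{dist}\big(u,\pm i[1,\infty)\big)\succeq1+|x|+|y| .
\end{equation}
Let $\chi$ be a smooth probability density supported in the unit ball of $\R^{m-1}$, with $\chi=1$ if $m=1$. Define
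\[
\kappa(z)=\frac{c_d\,\alpha\,\chi(z_\perp)}{(1+\alpha^2z_1^2)^d},\qquad
\kappa_t(z)=t^{-m}\kappa(z/t),\qquad
f_t(x)=\int\kappa_t\big(z(x)-z(x')\big)f(x')\,dz',
\]
where $1/c_d=\int_\R(1+u^2)^{-d}du$.

By \eqref{slit}, the kernel $\kappa_t(z(x)-z(x'))$ is $\preceq\bar\kappa_t(x-x'):=t^{-m}(1+|x-x'|/t)^{-2d}$ in absolute value. The same bound holds for $t\partial_t\kappa_t$ and $t\nabla\kappa_t$. For fixed $x'_\perp$, the variable $u=\alpha(z_1(x)-z_1(x'))/t$ runs from one half of the sector to the other and avoids the slits. Cauchy's theorem thus gives $f_t=1$ for $f=1$. Since $\kappa$ is holomorphic in $z_1$, the chain rule and integration by parts give $D_a(f_t)=(D_af)_t$ for $g$ and its derivatives. It follows that $Dg_t\to Dg$ and $D^2g_t\to D^2g$ locally uniformly as $t\to0$. Also
\begin{equation}\label{bounded}
|Dg_t|+t|D^2g_t|+|\partial_tg_t|\preceq1 .
\end{equation}
For the last term, write $\partial_tg_t(x)=\int\partial_t\kappa_t\cdot(g(x')-g(x))\,dz'$.

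\step{Step 4: the bias}
Let
\[
F(t)=\int\Psi\,(1+d'g_t)(1+d''g)(d'd''g_t)^{q-1}\,dz .
\]
Then $F(t)\to F(0)$ as $t\to0$. We prove $|F'(t)|\preceq1$, which gives $|F(\eps)-F(0)|\preceq\eps$.

Each term of $F'(t)$ contains one factor $d'\partial_tg_t$ or $d'd''\partial_tg_t$. Integrate by parts until $\partial_tg_t$ stands alone. Since $d'^2=d''^2=0$, the only second derivatives that occur are $d'd''g$, $d'd''g_t$ and $d'd''\Psi$, and there are no third derivatives. By the chain rule, $d'd''\Psi$ is the sum of $(\partial_y\psi-\beta\partial_1\psi)\,d'd''g$ and a term of size $\preceq1$. In view of \eqref{bounded}, it remains to show that
\begin{equation}\label{cln}
\int_{B_1}|h_1\cdots h_r|\,dx\preceq1\qquad\text{for }r\le m\text{ and }h_i\in\{d'd''g,\ d'd''g_t\}.
\end{equation}
This is an inequality of the type introduced by Chern, Levine and Nirenberg (1969), but for complex $\beta$ there is no positivity. We recover it by interpolation in $\beta$.

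Write $h=d'd''g$. The left side of \eqref{cln} is
\begin{equation}\label{multi}
\preceq\int_{B_1}\int|h(x^1)\cdots h(x^r)|\prod_i\bar\kappa_t(x-x^i)\,dx^i\,dx ,
\end{equation}
where for an unsmoothed factor we put $x^i=x$ and omit the integration. By \eqref{hess}, the product of the $\mathcal J(x^i)^3h(x^i)$ is a polynomial of degree at most $2r$ in $\beta$. Apply Lagrange interpolation at $2r+1$ equidistant nodes in $[0,1/(2L)]$. This reduces the bound for \eqref{multi} to real $\beta$ in that interval.

For such $\beta$, the map $z$ is a diffeomorphism of $\R^m$, and it and its inverse are $2$-Lipschitz. By \eqref{hess}, $g\circ z^{-1}$ is convex and $2L$-Lipschitz. Change variables to $z$, which alters $\bar\kappa_t$ by a bounded factor, and fix the differences $z(x)-z(x^i)$. We are left with the integral of $|d'd''f_1\cdots d'd''f_r|$ over a ball of radius $2$, where the $f_i$ are translates of $g\circ z^{-1}$.

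Write each $\nabla^2f_i$ as a sum of matrices $ww^\top$. Up to sign the product is a sum of tensor squares of $w_1\wedge\dots\wedge w_r$, with one vector from each $f_i$. By the Cauchy--Binet formula its norm is $\lesssim\det(I+\nabla^2\sum f_i)$. Now \eqref{area} proves \eqref{cln}.

\step{Step 5: the estimator}
Since $Dg\,dz=\nabla g\,dx$, each entry of $Dg_\eps(x)$ and of $\eps D^2g_\eps(x)$ has the form
\[
\int\eps^{-m}\tilde\kappa\big((X-X')/\eps\big)\,\partial_ag(x')\,dx',\qquad X=(x,g(x)),\quad X'=(x',g(x')).
\]
Here $\tilde\kappa(x,y)$ is $\kappa$ or one of its first derivatives, evaluated at $x+\beta ye_1$. Only its values for $|y|\le L|x|$ matter. By \eqref{slit} we can cut it off so that it is smooth on $\R^d$ and, with its first two derivatives, $\preceq(1+|X|)^{-2d}$. Next multiply the integrand by a smooth cutoff that equals one for $|X-X'|\le\frac12$ and zero for $|X-X'|\ge1$. This changes the integral by $\preceq\eps^{d+1}$, and hence changes $F(\eps)$ by $\preceq\eps$.

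The outer normal element of $\epi g$ is $(\nabla g,-1)\,dx$. By the divergence theorem, the truncated integral equals $(K*\1_{\epi g})(X)$ for a known kernel $K$ with
\[
|K|+\eps|\nabla K|\preceq\bar K,\qquad\bar K(X)=\eps^{-d}(1+|X|/\eps)^{-2d}\,\1(|X|\le1).
\]
The remaining factor $(1+d''g)\,dz$ in $F(\eps)$ is linear in the normal element. So up to an error $\preceq\eps$, each coefficient of $F(\eps)$ is the flux through the graph of $\eps^{1-q}\psi$ times a vector of polynomials of degree at most $q$ in such convolutions. A second application of the divergence theorem turns it into a sum of integrals $\int_{(\epi g)^{l+1}}f$, $l\le q$, with known kernels satisfying
\[
|f(X_0,\dots,X_l)|\preceq\eps^{-q}\,\1(X_0\in\operatorname{supp}\psi)\prod_{i=1}^l\bar K(X_0-X_i).
\]
These kernels involve only points above $B_2$.

Estimate each integral by $\nu^{-l-1}\sum f(X_{i_0},\dots,X_{i_l})$, summed over tuples of distinct observations. This is unbiased by the Mecke formula. For nonempty $S\subset\{0,\dots,l\}$ let $f_S$ be the integral of $|f|$ over the variables outside $S$. By the variance formula for Poisson U-statistics (Reitzner and Schulte, 2013), the variance is $\lesssim\sum_S\nu^{-|S|}\|f_S\|_2^2$. We have $\|f_S\|_1\preceq\eps^{-q}$ and $\|f_S\|_\infty\preceq\eps^{-q-d(|S|-1)}$. So the variance is $\preceq\eps^{-(d+2)q}=\eps^{2-\Delta}$. This proves the theorem when $L$ is known.

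\step{Step 6: unknown $L$}
The mean and variance of these estimators are continuous under uniform convergence of $g$ on $B_2$, and the bias tends to zero uniformly as $\eps\to0$. Hence $\Phi$ extends continuously to all convex $g$ with $|g|\le L$ on $B_3$, smooth or not, and the bounds remain valid.

Let $T_r$ be the estimator for the bound $|g|\le2^r$. Let $\mathcal N_r$ consist of the observations with $y\ge-2^r$. This is a PPP on the epigraph of the convex function $g^{(r)}=\max(g,-2^r)$, which satisfies $|g^{(r)}|\le2^r$. Put
\[
\widehat\Phi=T_0(\mathcal N_0)+\sum_{r\ge1}\big(T_r(\mathcal N_r)-T_r(\mathcal N_{r-1})\big).
\]
If $g\ge-L$, the terms with $2^{r-1}\ge L$ vanish identically. The $r$-th term has mean $\Phi(g^{(r)})-\Phi(g^{(r-1)})+O(2^{rb}\|\Phi\|\eps)$ and standard deviation $O(2^{rb}\|\Phi\|\eps^{1-\Delta/2})$. The main terms telescope to $\Phi(g)$, and summing the errors completes the proof.\qed

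\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Arias-Castro, E. and Rodr\'iguez-Casal, A. (2017). On estimating the perimeter using the alpha-shape. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 53.
\item Baldin, N. and Rei\ss, M. (2016). Unbiased estimation of the volume of a convex body. \emph{Stochastic Process. Appl.} 126. arXiv:1502.05510.
\item Baouendi, M.\,S. and Treves, F. (1981). A property of the functions and distributions annihilated by a locally integrable system of complex vector fields. \emph{Ann. of Math.} 113.
\item B\'ar\'any, I. and Larman, D.\,G. (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35.
\item Bickel, P.\,J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a Ser. A} 50.
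\item B\"or\"oczky, K.\,J., Hoffmann, L.\,M. and Hug, D. (2008). Expectation of intrinsic volumes of random polytopes. \emph{Period. Math. Hungar.} 57.
\item Brunel, V.-E. (2018). Methods for estimation of convex sets. \emph{Statist. Sci.} 33. arXiv:1709.03137.
\item Caracciolo, S., Sokal, A.\,D. and Sportiello, A. (2013). Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. \emph{Adv. in Appl. Math.} 50.
\item Chern, S.\,S., Levine, H.\,I. and Nirenberg, L. (1969). Intrinsic norms on a complex manifold. In \emph{Global Analysis}. University of Tokyo Press.
\item Cohen-Steiner, D. and Commaret, A. (2024). Persistent intrinsic volumes. arXiv:2407.14469.
\item Diakonikolas, I., Kane, D.\,M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{Proc. 58th FOCS}.
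\item Gayraud, G. (1997). Estimation of functionals of density support. \emph{Math. Methods Statist.} 6.
\item H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\item Kim, J.-C. and Korostelev, A. (2000). Estimation of smooth functionals in image models. \emph{Math. Methods Statist.} 9.
\item Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. \emph{Geom. Funct. Anal.} 16.
\item Lagerberg, A. (2012). Super currents and tropical geometry. \emph{Math. Z.} 270.
\item Last, G. and Molchanov, I. (2022). Poisson hulls. arXiv:2212.02150.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\item Reitzner, M. and Schulte, M. (2013). Central limit theorems for U-statistics of Poisson point processes. \emph{Ann. Probab.} 41.
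\item Rumin, M. (1994). Formes diff\'erentielles sur les vari\'et\'es de contact. \emph{J. Differential Geom.} 39.
\item Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.
\end{list}
\end{document}
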